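# Personalized PCA: What Overparametrization Can and Cannot Buy

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PCA fits $r_1$ global principal components shared by all clients and $r_2$ local components on each client. Its known guarantees require data close to a model of known ranks. We ask what an efficient algorithm can guarantee on arbitrary data if it may fit $\lfloor\alpha r_1\rfloor+1$ global and $\hat r_2$ local components. We determine the best approximation ratio for the reconstruction error, for every choice of $\alpha$, $r_2$ and $\hat r_2$. If $1/\alpha+r_2/(\hat r_2+1)>1$, no finite ratio is attainable, even for noiseless data with almost perfectly misaligned local components. Otherwise the best ratio is
$$\max\Big\{1,\ \frac{1}{\hat r_2(1-1/\alpha)-r_2+1}\Big\}.$$
The first lower bound rests on Unique Games hardness and the second on the Small Set Expansion Hypothesis. A federated algorithm attains the ratio without an eigengap, misalignment or warm start. In particular, ranks $(2r_1+1,2r_2)$ suffice to match the optimal error at ranks $(r_1,r_2)$, and the common factor two cannot be lowered.

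## 1 Introduction

Shi and Kontar (2024) introduced personalized PCA (`PerPCA`) to separate the features common to several datasets from those specific to each. It minimizes reconstruction error over mutually orthogonal global and local principal components (PCs). They prove that Stiefel gradient descent converges linearly to the optimum under three conditions: the local PCs are misaligned, the sample covariances are near a noiseless model, and the starting point is near the optimum. Without these conditions, their guarantee is convergence to stationary points.

They also experiment with overparametrization, that is, with fitting more global or local PCs than the data were generated from. The reconstruction error converges to zero in all of those runs. This suggests that a few extra components might replace the three conditions.

We determine how far this can go. There are two rank budgets, and they trade against each other along a hyperbola. On one side of it, no efficient method is competitive with the optimum. On the other, the optimum can be matched on every input. A strip one local component wide lies in between, and there the best ratio is an explicit constant larger than one.

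### 1.1 Main contributions

- **Impossibility**: Below the threshold, it is hard to distinguish data with an exact fit from data with no good overparametrized fit. Misalignment does not help.
- **Exact ratio**: In the strip we prove a tight lower bound. For example, with the correct local rank and $\alpha\ge r_2+1$, the best ratio is $\alpha/(\alpha-r_2)$. No constant-factor surplus of global PCs then matches the optimum.
- **Algorithm**: We give a method that alternates spectral clipping on the clients with rescaling on the server.
- **Convergence**: From a fixed start, the method meets the lower bounds on every input. Its number of rounds is logarithmic in the inverse accuracy.

### 1.2 Organization

Section 2 covers earlier work and notation. Section 3 states the main theorem, and Section 4 gives the lower bounds. Sections 5 and 6 present and analyze the algorithm. Section 7 concludes. The longer proofs are in the appendices.

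## 2 Preliminaries

### 2.1 Related work

**Shared and unique components.** The decomposition goes back to `JIVE` (Lock et al., 2013). Heterogeneous matrix factorization (`HMF`; Shi et al., 2023) extends `PerPCA` to asymmetric and incomplete data, and converges linearly when the noise and the initial gap are small. Yang and Ma (2025) and Song et al. (2026) obtain minimax rates for spectral estimators of the shared subspace under random noise. All these guarantees assume a signal model. We know of no earlier approximation guarantee or tight hardness result for this objective on arbitrary inputs. Table 1 compares the settings.

**Hardness of subspace problems.** Hardt and Moitra (2013) use small set expansion and generic sparse vectors to show that it is hard to find a subspace containing many given points. That is the closest ancestor of our Theorem 3. Our reductions start from the hypergraph results of Bansal and Khot (2010) and Manurangsi (2018).

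**Extra rank and rescaling.** Musco et al. (2021) use extra rank to obtain guarantees for masked low-rank approximation. Our algorithm borrows three ideas: thresholding at a fixed eigenvalue index from Frequent Directions (Liberty, 2013), capping from online PCA (Warmuth and Kuzmin, 2008), and log-determinant potentials from operator scaling (see Franks and Moitra, 2020).

| Method | Source | Arbitrary data | No warm start | Guarantee |
|---|---|---|---|---|
| `PerPCA` | Shi and Kontar (2024) | ✗ | ✗ | optimal fit at exact ranks |
| `HMF` | Shi et al. (2023) | ✗ | ✗ | optimal fit at exact ranks |
| `AJIVE` | Yang and Ma (2025) | ✗ | ✓ | subspace error |
| Algorithm 1 | this paper | ✓ | ✓ | optimal ratio at larger ranks |

*Table 1: Conditions under which each guarantee is proved.*

### 2.2 Notations

We write $P_U$ for the orthogonal projection onto a subspace $U$, and $\|\cdot\|$ for the Euclidean or operator norm. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order, and $\mathrm{tail}_k(A)=\sum_{j>k}\lambda_j(A)$. The density of a subset of a finite set is the fraction of elements it contains.

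## 3 What Is the Best Attainable Fit?

### 3.1 Formulation

Client $i\in\{1,\dots,N\}$ holds a positive semidefinite matrix $S_i\in\mathbb R^{d\times d}$. For a global subspace $U$ and local rank $k$, the reconstruction error with the best local PCs is
$$\mathcal E_k(U)=\sum_{i=1}^N\ \min_{V\perp U,\ \dim V\le k}\mathrm{Tr}\big(S_i(I-P_U-P_V)\big)=\sum_{i=1}^N\mathrm{tail}_k\big((I-P_U)S_i(I-P_U)\big).$$
Enlarging $U$ never increases it. Up to a factor of two, the optimal value of `PerPCA` is
$$\mathrm{OPT}=\min_{\dim U\le r_1}\mathcal E_{r_2}(U).$$
As in Shi and Kontar (2024), local subspaces $V_i$ are *$\theta$-misaligned* if $\|N^{-1}\sum_iP_{V_i}\|\le1-\theta$.

Fix a rational $\alpha\ge1$ and integers $\hat r_2\ge r_2\ge1$. The input consists of rational matrices $S_i$, a rank $r_1\ge1$ and an accuracy $\varepsilon>0$. Put $\hat r_1=\lfloor\alpha r_1\rfloor+1$. We assume $d\ge\hat r_1+\hat r_2$, since otherwise zero error is trivial. A ratio $\rho\ge1$ is *attainable* if some algorithm, in time polynomial in the input length and $\log(1/\varepsilon)$, returns $U$ with
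$$\dim U\le\hat r_1,\qquad \mathcal E_{\hat r_2}(U)\le\rho\cdot\mathrm{OPT}+\varepsilon .$$

When $\hat r_2\ge r_1+r_2$, separate PCA on each client already achieves OPT. In every other case, pooled PCA followed by personalization has an infinite ratio. To see this, give each of $\hat r_1$ clients variance $2$ on a coordinate of its own. Give one more client variance $1$ on $\hat r_2+1$ further coordinates. Then $\mathrm{OPT}=0$, but the pooled PCs leave error $1$.

### 3.2 The three regimes

Let $\psi=\hat r_2(1-1/\alpha)-r_2+1$, and define
$$\rho^\star=\begin{cases}1,&\dfrac1\alpha+\dfrac{r_2}{\hat r_2}\le1,\\[2mm] 1/\psi,&\dfrac1\alpha+\dfrac{r_2}{\hat r_2+1}\le1<\dfrac1\alpha+\dfrac{r_2}{\hat r_2},\\[2mm] \infty,&1<\dfrac1\alpha+\dfrac{r_2}{\hat r_2+1}.\end{cases}\tag{1}$$
In the first regime $\psi\ge1$, and in the second $1/\alpha\le\psi<1$.

The Small Set Expansion Hypothesis (SSEH; Raghavendra and Steurer, 2010) says that for each $\zeta>0$ there is $\delta>0$ for which the following is NP-hard. Given a regular graph, decide whether some vertex set of density $\delta$ has edge expansion at most $\zeta$, or all such sets have expansion at least $1-\zeta$. SSEH implies the Unique Games Conjecture (UGC; Khot, 2002).

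**Theorem 1.** *Whenever $\rho^\star$ is finite, it is attainable. If SSEH holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no ratio below $\rho^\star$ is attainable. In the third regime, UGC and $\mathrm P\ne\mathrm{NP}$ suffice.*

Theorem 1 follows from Theorems 2, 3 and 4 below. A proof of UGC was announced in 2026; Elbassioni et al. (2026, Section 2.2) give its statement. Given that result, the third regime needs only $\mathrm P\ne\mathrm{NP}$.

## 4 Can the Ratio Be Improved?

### 4.1 Too few components

**Theorem 2.** *Assume UGC, let the parameters be in the third regime, and fix $\theta\in(0,1)$. It is NP-hard to distinguish the following cases, even when every $S_i$ is a diagonal $0/1$ matrix.*

- *Yes: $\mathrm{OPT}=0$, with $\theta$-misaligned optimal local subspaces.*
- *No: $\mathcal E_{\hat r_2}(U)\ge1$ whenever $\dim U\le\hat r_1$.*

*Proof.* Let $q=\hat r_2+1$. Under UGC, Bansal and Khot (2010) show that for every $\zeta>0$ it is NP-hard to distinguish two kinds of $q$-uniform hypergraphs on $n$ vertices. In the yes case there are $q$ disjoint classes, each of at least $(1-\zeta)n/q$ vertices, and each edge meets each class at most once. In the no case every set of at least $\zeta n$ vertices contains an edge.

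In the third regime $\alpha(1-r_2/q)<1$. Choose $\zeta$ so that $c=1-(1-\zeta)r_2/q$ satisfies $\alpha c\le1-2\zeta$. Take $J=\lceil1/(1-\theta)\rceil$ disjoint copies of the hypergraph, and use their $d=Jn$ vertices as coordinates. Each edge $e$ is a client, and $S_e$ projects onto its coordinates. Set $r_1=J\lfloor cn\rfloor$. For large $n$ we have $\hat r_1\le(1-\zeta)d$.

In the yes case, choose $\lfloor cn\rfloor$ coordinates in each copy, including all those outside the first $r_2$ classes. Let them span $U$. Each edge has at most $r_2$ vertices left, and we cover them with $r_2$ unchosen coordinates from the same copy. The error is zero. Each coordinate is local to at most a $1/J$ fraction of the clients, which gives the misalignment.

In the no case, draw a set $X$ from the determinantal measure with kernel $K=I-P_U$. This set has exactly $d-\dim U\ge\zeta d$ elements, and $\Pr(e\subseteq X)=\det K_e$ for each principal submatrix $K_e$ (Lyons, 2003). Client $e$ has error $\lambda_q(K_e)$. This is at least $\det K_e$, because all eigenvalues lie in $[0,1]$. Since $X$ always contains an edge,
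$$\mathcal E_{\hat r_2}(U)\ge\sum_e\Pr(e\subseteq X)\ge1.\qquad\blacksquare$$

The yes instances are noiseless: each client's observations lie in its global-plus-local subspace. However, each client sees only a few of the global directions. Thus misalignment and the absence of noise cannot replace the assumption that sample and population covariances are close.

A slightly weaker statement needs no conjecture. Guruswami and Lee (2015) prove NP-hardness for $2Q$-uniform hypergraphs, $Q\ge2$, with the same no case. Their yes case is a two-coloring in which each color appears at least $Q-1$ times in every edge. Let the smaller color class span $U$. The same proof then excludes every finite ratio for $\alpha<2$, $r_2=Q+1$ and $\hat r_2=2r_2-3$, unless $\mathrm P=\mathrm{NP}$.

### 4.2 The intermediate regime

**Theorem 3.** *Assume SSEH, let the parameters be in the second regime, and fix $\epsilon>0$. It is NP-hard under randomized reductions to distinguish the following cases.*

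- *Yes: $\mathrm{OPT}\le(\psi+\epsilon)N$.*
- *No: $\mathcal E_{\hat r_2}(U)\ge(1-\epsilon)N$ whenever $\dim U\le\hat r_1$.*

#### 4.2.1 Proof sketch for Theorem 3

Each client receives $\hat r_2$ very heavy vectors and one private unit vector. All heavy vectors lie in a common space of dimension slightly above $\hat r_1$.

In the no case, every admissible $U$ misses the heavy span of almost every client. Such a client must spend all its local PCs on its heavy vectors, so it pays about $1$ for its private vector.

In the yes case, a hidden subspace of relative dimension about $1/\alpha$ contains about the same fraction of the heavy vectors. A cyclic symmetry spreads them evenly, so almost every client has $\hat r_2-r_2$ or $\hat r_2-r_2+1$ of them inside. Clients of the first kind pay at most $1$, and those of the second pay nothing. The average count is about $\hat r_2/\alpha$, so the first kind has frequency about $\psi$. Appendix A gives the proof.

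## 5 Attaining the Ratio

Pooled PCA fails because a client can push large directions into the global subspace even when its local PCs could cover them. We therefore clip each client's spectrum at its $(\hat r_2+1)$-th eigenvalue. Clipping also suppresses large global directions, so we repeat it in a metric that shrinks the directions already found to be shared. A matrix $H\succeq I$ with $\mathrm{rank}(H-I)\le\hat r_1$ stores that metric.

**Algorithm 1 (clip and rescale).** The inputs are $\{S_i\}$, the ranks $\hat r_1,\hat r_2$, a parameter $\gamma\in(0,1]$ and a number of rounds $T$. Set $H_0=I$ and $U_0=\{0\}$. For $t=0,\dots,T-1$:

1. Client $i$ forms $A_i=H_t^{-1/2}S_iH_t^{-1/2}$ and $\tau_i=\lambda_{\hat r_2+1}(A_i)$. It obtains $C_i$ from $A_i$ by replacing each eigenvalue $\lambda$ with $\min(\lambda,\tau_i)$.
2. The server receives $C=\sum_iC_i$ and $\tau=\sum_i\tau_i$. If $\tau=0$, it returns $U_t$.
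3. The server sets $\eta_t=\gamma/\tau$ and $\tilde H=H_t^{1/2}(I+\eta_tC)H_t^{1/2}$. It takes $U_{t+1}$ to be the span of the top $\hat r_1$ eigenvectors of $\tilde H$.
4. The server obtains $H_{t+1}$ from $\tilde H$ by replacing each eigenvalue $\lambda$ with $\max\{1,\lambda/\lambda_{\hat r_1+1}(\tilde H)\}$, and broadcasts it.

Return the subspace among $U_0,\dots,U_T$ with the smallest error $\mathcal E_{\hat r_2}$.

By construction, $H_t$ acts as the identity on $U_t^\perp$. The algorithm never uses $r_1$ or $r_2$, so a single run competes with every pair of ranks allowed by the next theorem.

## 6 Does Algorithm 1 Meet the Lower Bounds?

### 6.1 Global convergence

**Theorem 4.** *Suppose $1/\alpha+r_2/(\hat r_2+1)\le1$ and $\hat r_1\ge(1+\gamma)^2\alpha r_1$. For any positive semidefinite $S_1,\dots,S_N$ and any*
$$T>\frac{\hat r_1}{\gamma^2\hat r_2}\log\Big(1+\frac{2r_1\|\sum_iS_i\|}{\varepsilon}\Big),$$
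*Algorithm 1 returns $U$ with $\mathcal E_{\hat r_2}(U)\le\rho^\star(\mathrm{OPT}+\varepsilon)$.*

If $\alpha=u/v$ for positive integers $u,v$, then $\lfloor\alpha r_1\rfloor+1\ge\alpha r_1+1/v$, so $\gamma=1/(3ur_1)$ is admissible. This gives the first claim of Theorem 1. Appendix C treats finite precision.

#### 6.1.1 Key lemmas and proof of Theorem 4

Fix an optimal solution $U^\star,\{V_i^\star\}$, and let $B\in\mathbb R^{d\times r_1}$ be an orthonormal basis of $U^\star$. Write $\mathcal E=\mathcal E_{\hat r_2}$, and in a given round write $\Gamma=\mathrm{Tr}\,C$. Our Lyapunov function is
$$\Phi(H)=\frac1{r_1}\log\det(B^TH^{-1}B)+\frac1{\hat r_1}\sum_{j\le\hat r_1}\log\lambda_j(H).$$
It compares how much $H$ shrinks the optimal subspace with how much it shrinks the subspace we hold. Appendix B proves the following two lemmas.

**Lemma 5.** *In each round, $\Gamma\ge\hat r_2\tau+\max\{\tau,\mathcal E(U_t)\}$.*

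**Lemma 6.** *In each round with $\tau>0$,*
$$\Phi(H_t)-\Phi(H_{t+1})\ge\eta_t\left[\frac{\Gamma-r_2\tau-\mathrm{OPT}}{(1+\gamma)r_1}-\frac{\Gamma-\mathcal E(U_{t+1})}{\hat r_1}\right].$$

*Proof of Theorem 4.* If $\tau=0$ in some round, then $\Gamma=0$ and Lemma 5 gives zero error. Otherwise let $\ell=\min_{t\le T}\mathcal E(U_t)$ and $p=1/\alpha$. Suppose for contradiction that $\ell>\rho^\star(\mathrm{OPT}+\varepsilon)$. We claim that every round satisfies
$$(1-p)\Gamma+p\ell-r_2\tau\ge\min(1,\psi)\,\ell=\ell/\rho^\star.\tag{2}$$

- If $\tau\le\ell$, Lemma 5 bounds the left side below by $\ell+(\psi-1)\tau\ge\min(1,\psi)\ell$.
- If $\tau>\ell$, it gives the lower bound $[(1-p)(\hat r_2+1)-r_2]\tau+p\ell$. The bracket is nonnegative by assumption, so this is at least $\psi\ell$.

By (2), $\Gamma-r_2\tau-\mathrm{OPT}\ge p(\Gamma-\ell)+\varepsilon$. We also have $p/((1+\gamma)r_1)\ge(1+\gamma)/\hat r_1$ and $\Gamma-\ell\ge\hat r_2\tau$. Lemma 6 therefore yields
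$$\Phi(H_t)-\Phi(H_{t+1})\ge\eta_t\Big[\frac{\gamma(\Gamma-\ell)}{\hat r_1}+\frac{\varepsilon}{2r_1}\Big]\ge\frac{\gamma^2\hat r_2}{\hat r_1}+\frac{\eta_t\varepsilon}{2r_1}.\tag{3}$$

Put $a=\|\sum_iS_i\|$, $b=\varepsilon/(2r_1)$ and $s=\sum_t\eta_t$. Since $C_i\preceq A_i$, we have $I\preceq\tilde H\preceq H_t+\eta_t\sum_iS_i$. Step 4 does not increase the norm, so $\|H_T\|\le1+as$. Moreover, $\Phi(H_0)=0$ and $\Phi(H_T)\ge-\log\|H_T\|$. Summing (3) gives
$$\frac{T\gamma^2\hat r_2}{\hat r_1}\le\log(1+as)-bs\le\log(1+a/b),$$
where the last step uses $1+as\le(1+a/b)e^{bs}$. This contradicts the choice of $T$. $\blacksquare$

## 7 Conclusion

Under the stated complexity assumptions, formula (1) is the best guarantee on reconstruction error that any efficient method for personalized PCA can give on all inputs. A practical consequence is that the global and local ranks should be raised together, since a constant-factor increase in only one of them never gives ratio one.

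The lower bounds are worst-case statements in which $r_1$ grows, and the intermediate one depends on SSEH. The upper bound concerns fit, and identifying the true global PCs still requires misalignment. Algorithm 1 uploads $d\times d$ matrices, whereas `PerPCA` uploads only global PCs. We leave open whether the same round complexity is possible with the smaller messages.

## Appendix A. Proof of Theorem 3

We use the following result of Manurangsi (2018). Under SSEH, for every $\zeta>0$ it is NP-hard to distinguish two kinds of hypergraphs with edge set $E$.

- Yes: the vertices have a bisection in which each side contains at least a $1/2-\zeta$ fraction of the edges.
- No: every set of at most half the vertices contains less than a $\zeta$ fraction of the edges.

**Constants.** Write $k=\hat r_2$, $r=r_2$, $p=1/\alpha$ and $\kappa=k(2k+4)$. Let
$$\phi=1-\psi=pk-(k-r)\in(0,1).$$
Choose a rational $\beta>0$ with $(\kappa+2)\beta<\min(\epsilon,\phi)$, and set $D=\lceil2k/\beta^2\rceil$.

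For a multiple $L$ of $k$, let $\pi$ shift $L$-tuples cyclically by $L/k$ places. Call a $\pi$-orbit in $\{0,1\}^L$ *full* if it has $k$ elements. Take $L$ so large that $k2^{-L}\le\beta$ and the full orbits have total density at least $1-\beta$. Finally, choose $\zeta\le1/(kDL)$, sufficiently small for the yes case below.

**Construction.** Let $\mathcal A=E^L$ and $n=|\mathcal A|$. We may assume $n\ge1/\beta$. Write $a\sim b$ if the edges $a_l$ and $b_l$ intersect for every $l$.

For $b\in\mathcal A$, $j\in\{1,\dots,k\}$ and $c\in\{1,\dots,D\}$, create a vector $x_{b,j,c}\in\mathbb R^{\mathcal A}$ with *label* $\pi^jb$. Its entry at $a$ is zero unless $a\sim\pi^jb$. The remaining entries are independent and uniform in $\{1,\dots,M\}$, where $M=10n2^{n+kDn}$. Let $X$ be the matrix of these $kDn$ columns. Each label occurs $kD$ times.

By the Schwartz–Zippel lemma and a union bound, the following holds with probability at least $0.9$:

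> (G) Every square submatrix of $X$ whose support contains a perfect matching is nonsingular.

Set $R=kDnM\ge\|X\|$, $\xi=R^{-n}/n$ and $\omega=(2/\beta)(R/\xi)^k$. There are $N=D^kn$ clients, indexed by $i=(b,c_1,\dots,c_k)$. Each has its own new coordinate vector $h_i$, so $d=n+N$. Define
$$F_i=[x_{b,1,c_1},\dots,x_{b,k,c_k}],\qquad S_i=\omega^2F_iF_i^T+h_ih_i^T .$$
Take $r_1=\lfloor p(1-(2k+2)\beta)n\rfloor$. Then $\hat r_1\le(1-(2k+1)\beta)n$. All numbers have polynomial bit length.

**Yes case.** If every edge of a tuple lies within one side of the bisection, record these sides as its *type* in $\{0,1\}^L$. Otherwise the tuple is *untyped*. Typed tuples with $a\sim b$ have the same type. As $\zeta\to0$, the density of each type tends to $2^{-L}$, and that of the untyped tuples tends to zero.

Mark some full orbits so that their total density lies in $[\phi-(\kappa+1)\beta,\ \phi-\kappa\beta]$. Form a set $\mathcal T$ of types by taking

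- $k-r+1$ elements of each marked orbit,
- $k-r$ elements of each other full orbit, and
- all elements of orbits that are not full.

Its density is at most $\beta+(k-r+\phi-\kappa\beta)/k=p-(2k+3)\beta$.

Let $U^\star$ be spanned by the coordinates $a\in\mathcal A$ that are untyped or have type in $\mathcal T$, together with all $x_{b,j,c}$ for untyped $b$. For small $\zeta$, we get $\dim U^\star\le(p-(2k+2)\beta)n$, and hence $\dim U^\star\le r_1$.

A column whose label has type in $\mathcal T$ lies in $U^\star$. So every $F_i$ has at most $r$ columns outside $U^\star$. Covering them locally leaves error at most $1$. If the type of $b$ is in a marked orbit, at most $r-1$ columns are outside. The client can then cover $h_i$ too, and its error is zero. For small $\zeta$, these clients have density at least $\phi-(\kappa+2)\beta$. Thus $\mathrm{OPT}\le(\psi+\epsilon)N$.

**No case.** Assume (G), and fix $U$ with $\dim U\le\hat r_1$.

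*Step 1: any two subsets of $E^L$ of density at least $L\zeta$ contain a pair $a\sim b$, one from each.* Suppose this fails for $L=1$. Then the two families cover disjoint vertex sets. One of those sets has at most half the vertices, which contradicts the no case.

For $L>1$, in each subset the first coordinates whose fibers have density at least $(L-1)\zeta$ form a set of density at least $\zeta$. Choose an intersecting pair of such coordinates and apply induction to their fibers.

*Step 2: few clients are degenerate.* Call client $i$ *degenerate at $j$* if the $j$-th column of $F_i$ is within distance $\xi$ of the span of $U$ and the preceding columns. Call $b$ *exceptional* if at least a $\beta$ fraction of its clients are degenerate at some index. We show that fewer than $\beta n$ tuples are exceptional.

Otherwise select $\lceil\beta n\rceil\le2\beta n$ of them. For each, averaging gives an index $j$ and a prefix $c_1,\dots,c_{j-1}$ such that at least $\beta D/k$ values of $c_j$ cause degeneracy at $j$. Add all these prefix columns to $U$. The resulting space $U'$ satisfies
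$$\dim U'\le\hat r_1+2k\beta n\le(1-\beta)n.$$
At least $\beta^2Dn/k\ge2n$ columns of $X$ lie within $\xi$ of $U'$.

Take a maximal matching between these columns and the rows, along the support of $X$. At least $n$ columns are unmatched, so their labels have density at least $1/(kD)\ge L\zeta$. By maximality and Step 1, the unmatched rows have density less than $L\zeta\le\beta$. The matching therefore has size $m>(1-\beta)n\ge\dim U'$.

By (G), its $m\times m$ submatrix has a nonzero integer determinant. So the $m$ matched columns have least singular value at least $R^{-(m-1)}$. But they lie within $\xi$ of a space of dimension less than $m$, so that singular value is at most $\sqrt m\,\xi\le R^{-n}$. This is a contradiction. Hence at most $2\beta N$ clients are degenerate.

*Step 3: the other clients pay nearly $1$ on average.* Let client $i$ be nondegenerate. The product of the singular values of $(I-P_U)F_i$ is the product of the $k$ distances in Step 2, so it exceeds $\xi^k$. The least singular value is therefore at least $(\xi/R)^k$.

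Since $S_i$ is a sum of $k+1$ rank-one terms, the client's error is
$$\min_{\|y\|^2+z^2=1}\big\|(I-P_U)(\omega F_iy+zh_i)\big\|^2 .$$
Let $\Delta_i\le1$ be the distance from $h_i$ to $U+\mathbb R^{\mathcal A}$. If $\|y\|\ge\beta$, the norm above is at least $2-1=1$. Otherwise $z^2\ge1-\beta$, and the norm is at least $|z|\Delta_i$. In both cases the error is at least $(1-\beta)\Delta_i^2$.

The $h_i$ are orthonormal and orthogonal to $\mathbb R^{\mathcal A}$, so $\sum_i(1-\Delta_i^2)\le\dim U\le n\le\beta N$. Summing over the nondegenerate clients gives
$$\mathcal E_k(U)\ge(1-\beta)(1-3\beta)N\ge(1-\epsilon)N.\qquad\blacksquare$$

## Appendix B. Proofs of Lemmas 5 and 6

Write $H=H_t$ and $\eta=\eta_t$.

*Proof of Lemma 5.* We have $\mathrm{Tr}\,C_i=\hat r_2\tau_i+\mathrm{tail}_{\hat r_2}(A_i)$, and the tail is at least $\tau_i$. The matrix $A_i$ has the same eigenvalues as $S_i^{1/2}H^{-1}S_i^{1/2}$, and $H^{-1}\succeq I-P_{U_t}$. So the tail is also at least $\mathrm{tail}_{\hat r_2}(S_i^{1/2}(I-P_{U_t})S_i^{1/2})$, which is client $i$'s error at $U_t$. Sum over $i$. $\blacksquare$

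*Proof of Lemma 6.* The function $\Phi$ is invariant under positive scaling. Raising the eigenvalues of index greater than $\hat r_1$ to $1$, as step 4 does after scaling, cannot increase its first term and preserves its second. Thus $\Phi(H_{t+1})\le\Phi(\tilde H)$, and it suffices to compare $\tilde H$ with $H$.

*First term.* Let $Z$ be an orthonormal basis of $H^{-1/2}U^\star$. Let $\Pi_i$ project onto $H^{-1/2}(U^\star+V_i^\star)$, and put $P_i=P_{U^\star}+P_{V_i^\star}$. Then $\Pi_i-ZZ^T$ is a projection of rank at most $r_2$, so
$$\mathrm{Tr}\big(C_i(\Pi_i-ZZ^T)\big)\le r_2\tau_i.$$
Since $C_i\preceq A_i$, $(I-\Pi_i)H^{-1/2}P_i=0$ and $H\succeq I$,
$$\mathrm{Tr}\big(C_i(I-\Pi_i)\big)\le\big\|(I-\Pi_i)H^{-1/2}(I-P_i)S_i^{1/2}\big\|_F^2\le\mathrm{Tr}\big(S_i(I-P_i)\big).$$
Summing these bounds gives $\mathrm{Tr}(Z^TCZ)\ge\Gamma-r_2\tau-\mathrm{OPT}$.

Also $\|\eta C\|\le\gamma$, so $(I+\eta C)^{-1}\preceq I-\eta C/(1+\gamma)$. Using $\log\det Y\le\mathrm{Tr}(Y-I)$, we obtain
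$$\log\frac{\det(B^T\tilde H^{-1}B)}{\det(B^TH^{-1}B)}=\log\det\big(Z^T(I+\eta C)^{-1}Z\big)\le-\frac{\eta(\Gamma-r_2\tau-\mathrm{OPT})}{1+\gamma}.\tag{4}$$

*Second term.* Put $c_j=\lambda_j(\eta C)$, and for $j\le d-\hat r_1$ put $x_j=\lambda_{\hat r_1+j}(\tilde H)-1\ge0$. The quadratic forms of $\tilde H$ and $I+\eta C$ agree on $U_t^\perp$, which has codimension at most $\hat r_1$. By Courant–Fischer, $x_j\le c_j$.

The top $\hat r_1$ eigenvalues of $H$ have product $\det H$, and $\det\tilde H=\det H\prod_j(1+c_j)$. The function $x-\log(1+x)$ is nonnegative and increasing for $x\ge0$. Hence
$$\sum_{j\le\hat r_1}\log\frac{\lambda_j(\tilde H)}{\lambda_j(H)}=\sum_j\log(1+c_j)-\sum_j\log(1+x_j)\le\eta\Gamma-\sum_jx_j.\tag{5}$$

Let $G_i=H^{1/2}C_iH^{1/2}$ and $P=P_{U_{t+1}}$. The matrix $S_i-G_i$ is positive semidefinite of rank at most $\hat r_2$. Using the range of $(I-P)(S_i-G_i)$ as the local subspace shows that client $i$'s error at $U_{t+1}$ is at most $\mathrm{Tr}((I-P)G_i)$. Since $\tilde H-I\succeq\eta\sum_iG_i$,
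$$\sum_jx_j=\mathrm{Tr}\big((I-P)(\tilde H-I)\big)\ge\eta\,\mathcal E(U_{t+1}).\tag{6}$$
Combining (4), (5) and (6) proves the lemma. $\blacksquare$

## Appendix C. Finite Precision

If $\tau\le\varepsilon/d$, Lemma 5 gives $\mathcal E(U_t)\le\Gamma\le d\tau\le\varepsilon$. We may therefore stop as soon as a numerical test certifies this, and continue only with $\tau\ge\varepsilon/(2d)$. Then $\eta_t$ and $\|H_t\|$ stay below $2^{\mathrm{poly}}$, where poly is polynomial in the input length and $\log(1/\varepsilon)$.

On this range, the update consists of arithmetic operations and Lipschitz spectral functions. Both it and $\Phi$ have Lipschitz constant $2^{\mathrm{poly}}$. The update can be evaluated to accuracy $2^{-w}$ in time polynomial in $w$ and the input size.

Store the approximate update as $I+WW^T$, where $W$ is rational and has $\hat r_1$ columns. Keep two candidate subspaces in each round.

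- The column space of $W$ satisfies Lemma 5 exactly in the next round.
- A rational $\hat r_1$-dimensional subspace that captures the top eigenvalue sum of $\tilde H$ to within $2^{-w}$ satisfies (6) up to $2^{-w}$.

The lemmas apply to every stored state, so rounding errors only add in (3). For polynomial $w$ their total is at most $1$, which costs at most $\lceil\hat r_1/(\gamma^2\hat r_2)\rceil$ further rounds. Comparing the candidates to accuracy $\varepsilon$ and rescaling $\varepsilon$ gives a polynomial-time algorithm.
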